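# Stable normal forms for flat systems along a singular hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat output is often singular on a hypersurface $w=0$ of states and controls. We study smooth systems, with any numbers of states and controls, near trajectories that stay in this hypersurface, equilibria included. We assume that $w$ can be taken as a control, that the differential of the flat parametrization has a pole of finite order along $w=0$, and that the linear approximation is controllable. We prove that, after adding uncoupled integrators, the system is locally dynamically equivalent to $\dot x=f_0(x,u)+w\beta+w^2e$. For equivalences that induce the identity on the constrained dynamics $f_0$, a module of vector fields computed by Lie brackets, the *residue*, is a complete invariant. If the residue has full rank, the system becomes flat after adding integrators. In particular, along a fold of the flat output, controllability of the linear approximation is necessary and sufficient for dynamic feedback linearization. This applies to the folds of the known $x$-flat forms in dimension five, triangular or not. For a class of residues of rank one, we show that dynamic linearizability is equivalent to static linearizability of an associated single-input system.

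## 1. Introduction

We consider smooth control systems that are flat at generic points and ask what happens at the remaining ones. Flatness (Fliess et al., 1995, 1999) provides a parametrization of the trajectories and a linearizing dynamic feedback, but only where the flat output is regular.

Nicolau, Gstöttner and Respondek (2023) listed the normal forms of $x$-flat two-input control-affine systems with five states. Most of their forms carry regularity conditions such as $v_1+\partial a_1/\partial z_5\ne0$, and for their nontriangular form the condition involves $\dot v_1$. Each condition excludes a hypersurface. Later triangular forms in higher dimension (Gstöttner et al., 2024; Hartl et al., 2025, 2026) also concern generic points.

Kaminski, Lévine and Ollivier (2018, 2020) distinguished apparent singularities, which another flat output avoids, from intrinsic ones. They showed that controllability of the linear approximation is necessary for flatness at a point, and they constructed flat charts for the car and for systems with $n-1$ controls. See also Kaminski and Ollivier (2022) for aircraft models, and Borisevich (2026) for tracking across folds. We know of no general description of a flat system along the trajectories that *stay* in the singular hypersurface. These depend on $m-1$ arbitrary functions, where $m$ is the number of controls, and they include every equilibrium in the hypersurface.

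This paper gives such a description, under Assumption (A) below and up to adding uncoupled integrators. Theorem 1 shows that the flat output, the order of its pole and all terms of order two or more in $w$ are irrelevant. What remains is the dynamics on the hypersurface and one module of vector fields, the residue. Theorem 2 removes the singularity when the residue has full rank. At an equilibrium, this yields a time-invariant linearizing compensator with the original number of controls. Theorem 3 shows that a residue of rank one can carry a nonlinear obstruction and identifies that obstruction exactly.

The main tool is an inverse function theorem for nonlinear differential operators that holds after adding variables (Proposition 2). Several ingredients have known sources. We use the implicit function argument of Tougeron (1972), the count of degrees and weights of Levi (1942), and a highest-derivative argument in the spirit of Sluis (1993) and Rouchon (1994). Turning an isomorphism of infinitesimal neighborhoods into a stable isomorphism is an idea from affine algebraic geometry (Asanuma, 1999). Banecki (2024) treats a related problem for rational varieties and uses the divisibility observation behind our Lemma 3.

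## 2. Flatness

We allow systems $\Sigma:\dot x=f(x,\bar v)$, with $x\in\mathbb R^n$ and $v\in\mathbb R^m$, where a bar stands for finitely many derivatives. A *point* is a sequence $p=(x_0,v_0,\dot v_0,\dots)$, and it determines a formal trajectory. It is an *equilibrium* if that trajectory is constant. Let $\mathcal O_\Sigma$ be the local ring of germs at $p$ of $C^\infty$ functions of finitely many coordinates, and let $D$ be the total time derivative.

A *morphism* $\Sigma\to\Sigma'$ is a tuple $(x',v')$ of elements of $\mathcal O_\Sigma$ that satisfies the equations of $\Sigma'$ and sends $p$ to the base point of $\Sigma'$. An *equivalence* is an invertible morphism. The trivial system $\mathbb T^l$ consists of $l$ free functions. The product $\Sigma\times\mathbb T^l$, which is equivalent to $\Sigma$ with $l$ uncoupled integrators, is always taken at $(p,0)$.

**Definition 1.** The system $\Sigma$ is

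- *flat* at $p$ if it is equivalent to $\mathbb T^m$ at some point;
- *stably flat* at $p$ if some $\Sigma\times\mathbb T^l$ is flat;
- *dynamically linearizable* at $p$ if there is a morphism $\mathbb T^M\to\Sigma$ under which $dx,dv,d\dot v,\dots$ pull back to forms that are independent at the base point.

Two systems are *stably equivalent* if their products with suitable trivial systems are equivalent.

The third notion is the usual one (Charlet et al., 1989), with regularity required at the point and $M$ new controls. Indeed, write $x$ as a function of $y,\dots,y^{(r-1)}$, with $r$ large, and complete $x$ by functions $z$ to coordinates on that jet space. This gives a compensator $\dot z=a(x,z,\tilde v)$, $v=b(x,z,\tilde v)$ whose closed loop is diffeomorphic to $y^{(r)}=\tilde v$. Dynamic linearizability is invariant under stable equivalence.

We call $\Sigma$ *linearly controllable* at $p$ if its variational system along the formal trajectory has no nonzero linear first integral. This is the rank condition of Silverman and Meadows (1967), and that of Kalman at an equilibrium.

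**Proposition 1.** *At any point, stable flatness implies dynamic linearizability, which implies linear controllability. At an equilibrium, a stably flat system is dynamically linearizable with $M=m$.*

## 3. Main results: normal forms

We study systems
$$\Sigma:\quad \dot x=f(x,\bar u,\bar w),\qquad u\in\mathbb R^{m-1},\ w\in\mathbb R,\tag{1}$$
whose *constrained dynamics*, obtained by setting $w\equiv0$, has the classical form $\Sigma_0:\dot x=f_0(x,u)$. This covers any function $w$ of the state with a well-defined relative degree. It also covers any function $w$ of the state and of control derivatives that can be solved for one of the derivatives of highest order. In both cases, (1) is obtained by standard changes of coordinates, static feedback and prolongations.

**Assumption (A).** *All of $w,\dot w,\ddot w,\dots$ vanish at $p$. There are $\varphi\in\mathcal O_\Sigma^m$ and an integer $c\ge0$ such that*
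$$w^c\,dx,\ \ w^c\,du,\ \ w^c\,dw\ \in\ \operatorname{span}_{\mathcal O_\Sigma}\{d\varphi,d\dot\varphi,d\ddot\varphi,\dots\}.$$

Thus $\varphi$ is a flat output wherever $w\neq0$, and its singularity has finite order. Assumption (A) is preserved by equivalences and by multiplying $w$ by a unit.

Let $\mathcal O_0$ and $D_0$ be the ring and the derivation of $\Sigma_0$. Put $A=\partial f_0/\partial x$, $B=\partial f_0/\partial u$ and $\nabla=D_0-A$. On vector fields, $\nabla$ is the Lie bracket with the constrained dynamics. Define
$$\beta=\sum_j(-\nabla)^j\,\frac{\partial f}{\partial w^{(j)}}\Big|_{w\equiv0},\qquad 
\mathcal C=\operatorname{span}_{\mathcal O_0}\{\nabla^jB:\ j\ge0\},\qquad 
\mathcal R=\mathcal C+\mathcal O_0\,\beta .$$
We call the module $\mathcal R\subset\mathcal O_0^n$ the *residue* of $\Sigma$, and $k=n-\dim\mathcal C(p)$ its *corank*. Neither $\mathcal C$ nor $\mathcal R$ is assumed to have constant rank. The system is linearly controllable if and only if the vectors $\nabla^jB$ and $\nabla^j\beta$ span $\mathbb R^n$ at $p$.

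Let $J$ be the ideal generated by $w,\dot w,\dots$. A stable equivalence between systems (1) with the same $f_0$ is *admissible* if it preserves $J$ and satisfies $x'\equiv x$ and $u'\equiv u$ modulo $J$.

**Theorem 1.** *Let $\Sigma$ and $\Sigma'$ be systems (1) with the same $f_0$ and the same base point, both linearly controllable and satisfying (A). The following statements are equivalent:*

*(i) There is an admissible stable equivalence between $\Sigma$ and $\Sigma'$.*

*(ii) $\mathcal R=\mathcal R'$.*

*In particular, $\Sigma$ is stably equivalent to the normal form*
$$NF:\quad \dot x=f_0(x,u)+w\,\beta(x,\bar u)+w^2e,$$
*with controls $u$, $w$ and $e\in\mathbb R^n$, taken at $e\equiv0$. Here $\beta$ may be replaced by any vector that generates $\mathcal R$ modulo $\mathcal C$.*

For every $f_0$ and $\beta$, the system $NF$ satisfies (A) with $\varphi=(x,u,w)$. So every residue occurs.

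**Theorem 2.** *Let $\Sigma$ satisfy (A). If $\mathcal R(p)=\mathbb R^n$, then $\Sigma$ is stably flat at $p$. Consequently, if $\beta\in\mathcal C$, or if $p$ is an equilibrium with $k\le1$, the following statements are equivalent:*

*(i) $\Sigma$ is linearly controllable at $p$.*

*(ii) $\Sigma$ is dynamically linearizable at $p$.*

*(iii) $\Sigma$ is stably flat at $p$.*

**Theorem 3.** *Let $\Sigma$ satisfy (A). Suppose that $f_0=F(x)$ does not depend on $u$, that $\mathcal R$ is generated by a vector field $g(x)$, and that $g,\operatorname{ad}_Fg,\dots,\operatorname{ad}_F^{n-1}g$ are independent at $x_0$. The following statements are equivalent:*

*(i) $\Sigma$ is dynamically linearizable at $p$.*

*(ii) $\Sigma$ is stably flat at $p$.*

*(iii) The distribution $\operatorname{span}\{g,\dots,\operatorname{ad}_F^{n-2}g\}$ is involutive around $x_0$.*

Statement (iii) is the condition of Jakubczyk and Respondek (1980) for static feedback linearizability of $\dot x=F+gw$. When it fails, no flat output of any order is regular at $p$.

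## 4. Discussion of the normal forms

### 4.1 Meaning of the residue

The linear first integrals of the variational system of $\Sigma_0$ are the forms $\ell(t)\delta x$ with $\dot\ell=-\ell A$ and $\ell B=0$. They form a space of dimension $k$. Each has a unique extension $I=\ell\,\delta x+\sum\mu_j\,\delta w^{(j)}$ that satisfies $\dot I=\chi(t)\,\delta w$ along the variational system of $\Sigma$, and then $\chi=\ell\beta$.

Linear controllability says that $\chi\not\equiv0$ for every $I\ne0$. The condition $\mathcal R(p)=\mathbb R^n$ says that $\chi(0)\ne0$ for every $I\ne0$. Hence $k$ and both conditions are unchanged by equivalences that keep $w$. At an equilibrium with $k=1$, the function $\chi$ is a multiple of an exponential, so the two conditions coincide.

### 4.2 Folds

Consider a system given by one equation in $y\in\mathbb R^m$ and $s\in\mathbb R$,
$$y_m^{(r)}=\Theta(y_m,\dots,y_m^{(r-1)},\bar y_1,\dots,\bar y_{m-1},s).\tag{2}$$
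The flat output $y$ is singular on $w:=\partial\Theta/\partial s=0$. The singularity is a *fold* at $p$ if $\partial^2\Theta/\partial s^2(p)\neq0$.

**Corollary 1.** *Suppose that $w$ and all its time derivatives vanish at $p$ and that the singularity is a fold. Then (2) is stably flat at $p$ if and only if it is dynamically linearizable at $p$, and if and only if it is linearly controllable at $p$.*

*Proof.* A static feedback replaces the control $s$ by $w$, which gives the form (1). Differentiating (2) shows that $w\,ds\in\operatorname{span}\{dy^{(j)}\}$, so (A) holds with $\varphi=y$. Since $\partial\Theta/\partial w=w\,\partial s/\partial w$, we have $\beta=0$, and Theorem 2 applies. ∎

### 4.3 The forms in dimension five

Each triangular form of Nicolau et al. (2023) consists of a chain $z_1^{(\rho)}=v_1$, with states $z_1,\dots,z_\rho$, and of the equations
$$\dot z_j=d_j(z_1,\dots,z_{j+1},v_1)\quad(\rho<j\le4),\qquad \dot z_5=v_2 .$$
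The regularity conditions are $\partial d_j/\partial z_{j+1}\ne0$. Their nontriangular form is
$$NF_{13}:\quad \dot z_1=v_1,\quad \dot z_2=z_3+z_4v_1,\quad \dot z_3=a+(b-z_5)v_1,\quad \dot z_4=z_5+cv_1,\quad \dot z_5=v_2,$$
where $a,b,c$ depend on $z_1,\dots,z_4$. With $V=\partial_{z_4}-v_1\partial_{z_3}$, its regularity condition is $\dot v_1+V(a+bv_1+cv_1^2)\ne0$.

**Corollary 2.** *Suppose that exactly one regularity condition of one of these forms fails at $p$, and that the corresponding expression vanishes at $p$ with all its time derivatives (this is automatic at an equilibrium). Suppose also that*
$$\frac{\partial^2d_j}{\partial z_{j+1}^2}(p)\ne0,\qquad\text{respectively}\qquad V^2(a+bv_1+cv_1^2)(p)\neq0.$$
*Then stable flatness, dynamic linearizability and linear controllability at $p$ are equivalent.*

*Proof.* For a triangular form, put $y=(z_1,z_{\rho+1})$ and $s=z_{j+1}$. The regular equations of index greater than $j$ express the remaining states and $v_2$ through derivatives of $z_1,\dots,z_{j+1}$. Those of index less than $j$ allow us to replace $z_{\rho+1},\dots,z_j$ by $y_2$ and its derivatives. We obtain (2) with $\Theta=\sigma d_j+\tau$, where $\sigma(p)\ne0$ and $\sigma,\tau$ do not depend on $s$.

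For $NF_{13}$, put $y=(z_1,z_2)$ and $s=z_4$. Then $z_3=\dot y_2-s\dot y_1$ and $z_5=\dot s-c\dot y_1$, and the system is equivalent to
$$\ddot y_2=a+b\dot y_1+c\dot y_1^2+s\ddot y_1.$$
In these variables $\partial/\partial s=V$. In both cases Corollary 1 applies. ∎

The fold condition is not needed for Theorem 1. Every input regularity condition listed by Nicolau et al. (2023) can be solved for $v_1$ or $\dot v_1$. So Theorem 1 gives the stable normal form at every linearly controllable point where exactly one of the regularity conditions fails, it is a listed one, and it fails to infinite order in time.

### 4.4 What is not proved

We do not claim flatness without added integrators, and we do not estimate their number. Theorems 2 and 3 do not decide stable flatness for every residue. In particular, Example 5.2 shows that Theorem 2 fails at equilibria with $k=3$, and we leave $k=2$ open. Intersections of several singular hypersurfaces are not treated.

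## 5. Examples

*Example 5.1.* Consider a planar aircraft with thrust along its velocity. After a feedback on the thrust, the model is
$$\dot x=V\cos\gamma,\quad \dot h=V\sin\gamma,\quad \dot V=v_1,\quad V\dot\gamma=\varrho(h)V^2C(\alpha)-g\cos\gamma.$$
The angle of attack $\alpha$ is the second control, and $\varrho$ is proportional to the air density. For $\dot x>0$, this is (2) with $y=(x,h)$ and $s=\alpha$:
$$\ddot h=\big(\dot h\ddot x+\varrho(h)V^3C(\alpha)\big)/\dot x-g,\qquad V^2=\dot x^2+\dot h^2 .$$
A nondegenerate maximum of the lift coefficient $C$ is a fold. Along steady level flight at that angle, the variational equation is
$$\delta\ddot h-g\,\frac{\varrho'(h_0)}{\varrho(h_0)}\,\delta h=\frac{2g}{V_0}\,\delta\dot x .$$
By Corollary 1, the model is dynamically linearizable there if and only if $\varrho'(h_0)\ne0$.

*Example 5.2.* Let $\kappa(0)=0$ and consider, at the origin,
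$$\dot z_1=z_4,\quad \dot z_2=z_1,\quad \dot z_3=z_2+\kappa(z_1)+\psi(z_4,z_5),\quad \dot z_4=v_1,\quad \dot z_5=v_2 .$$
Take $\psi=z_5^2$ or $\psi=z_4^2z_5$. In both cases $(z_2,z_3)$ is generically an $x$-flat output, and the two systems have the same controllable linear approximation.

For $\psi=z_5^2$ the singularity is a fold. The system is therefore stably flat for every $\kappa$, and it is linearized at the origin by a compensator with two controls.

For $\psi=z_4^2z_5$, take $x=(z_1,z_2,z_3)$, $w=z_4$ and $u=z_5$. Then $k=3$, $F=z_1\partial_{z_2}+(z_2+\kappa)\partial_{z_3}$ and $g=\partial_{z_1}$. By Theorem 3, the system is dynamically linearizable at the origin if and only if $\kappa''\equiv0$ near $0$.

## 6. Proofs

### 6.1 Conventions and proof of Proposition 1

Write $\xi=(x,v)$ and $E=\dot x-f$. Let $\mathcal O\langle\xi\rangle$ be the ring of the trivial system in the variables $\xi$, at the jet given by $p$. For a tuple $g$, let $[g]$ be the ideal generated by all $D^jg$. Then $\mathcal O_\Sigma=\mathcal O\langle\xi\rangle/[E]$.

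A *coordinate system* is a tuple of functions that defines an equivalence of trivial systems. A change of coordinates carrying one equation $E$ to another induces an equivalence of the corresponding systems. Auxiliary variables are introduced at the zero jet. A vector lies in an ideal if its components do, and $\mathfrak m$ denotes the maximal ideal.

Put $J_K=J_K(w)=(w,\dots,w^{(K)})$. Let $\mathfrak a(d,\omega)$ be the ideal generated by the monomials $w^{(j_1)}\cdots w^{(j_d)}$ of *weight* $j_1+\dots+j_d\le\omega$. We have $D\mathfrak a(d,\omega)\subset\mathfrak a(d,\omega+1)$, and $D\mathfrak b^d\subset\mathfrak b^{d-1}$ for any ideal $\mathfrak b$. We also use three facts.

**(F1)** $\mathfrak a(d,\kappa d)\subset J_{2\kappa}^{\lceil d/2\rceil}$. Indeed, at most half of the factors of such a monomial have order greater than $2\kappa$.

**(F2)** Let $\rho$ be a sum of elements of ideals $\mathfrak a(d,\kappa d)$ with $d\ge2$, and let $K\ge2\kappa$. Then $J_K(w+\rho)=J_K(w)$. Indeed, for $j\le K$, each generating monomial in $D^j\rho$ has at least two factors, and their mean order is at most $K$. So $D^j\rho\in\mathfrak mJ_K$, and Nakayama's lemma applies.

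**(F3)** For all $K$ and $N$, we have $J_K^d\subset[w^N]$ when $d$ is large. Indeed, in characteristic zero the radical of a differential ideal is differential.

*Proof of Proposition 1.* For the first implication, compose with the projection onto $\Sigma$. For the second, a linear first integral pulls back to a differential operator $P$ with $\frac d{dt}\circ P=0$. Thus $P=0$, and the first integral is zero by independence.

Now let $p$ be an equilibrium, and let $a$ be a flat output of $\Sigma\times\mathbb T^l$. The linear approximation of $\Sigma$ has a Brunovský parametrization by $m$ functions $\delta y$. Extend it by zero on $\mathbb T^l$, and write the resulting variation of $a$ as $P(D)\delta y$. The morphism $\mathbb T^m\to\Sigma$ defined by $a=a(p,0)+P(D)y$ has the Brunovský parametrization as its linearization at $y\equiv0$. So it has the required independence. ∎

### 6.2 Adding controls that act at high order

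Let $\Sigma_N$ be the system $\dot x=f+w^Ne$, with $e\in\mathbb R^n$.

**Lemma 1.** *Under (A), for all large $N$, there is an admissible stable equivalence between $\Sigma$ and $\Sigma_N$.*

*Proof.* Throughout, $\kappa$ and $\kappa_1$ denote integers that do not depend on $N$, and $\kappa$ may increase from line to line.

Let $\mathcal L$ be the linearization of $\xi\mapsto(E,\varphi)$, a square matrix over $\mathcal O_\Sigma[D]$. By (A), it has a left inverse $T$ with coefficients in $w^{-c}\mathcal O_\Sigma$. At a point where $w\ne0$, expansion along the formal trajectory maps these operators into the Ore domain $\mathbb R[[t]][d/dt]$. Over that ring, a one-sided inverse of a square matrix is two-sided. Hence $\mathcal LT=1$, and the $d\varphi^{(j)}$ are a basis of the one-forms over $\mathcal O_\Sigma[1/w]$.

Consider $\Sigma_N\times\mathbb T^m$, with additional controls $e=(e_1,e_2)$, and put $y=\varphi(\xi)-w^Ne_2$.

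*Step 1. There is a tuple $\xi_0$ of functions on $\Sigma_N\times\mathbb T^m$ with $E(\xi_0)=0$, $\varphi(\xi_0)=y$ and $\xi_0-\xi\in w^{N-\kappa}[e]$.*

Let $l$ bound the orders of $f$ and $\varphi$. Choose $R$ so that the differentials of $x,v,\dots,v^{(l)}$ lie in the $\mathcal O_\Sigma[1/w]$-span of the $d\varphi^{(j)}$ with $j<R$. Regard $\Pi=(\varphi,\dots,\varphi^{(R)})$, computed along $\Sigma$, as a function of $q=(x,v,\dots,v^{(L)})$, with $L$ large.

Expanding $dq$ in the basis $d\varphi^{(j)}$ gives a smooth matrix $M$ with $\frac{\partial\Pi}{\partial q}M=w^{\kappa_1}I$. Any further variables in $M$ can be frozen at their base values. By Taylor's formula,
$$\Pi(q+w^{\kappa_1}Ms)=\Pi(q)+w^{2\kappa_1}\big(s+O(|s|^2)\big),$$
and the smooth map in the last parentheses is locally invertible in $s$.

By induction, $D^jy-\varphi^{(j)}(q)\in w^{N-j}[e]$. We therefore obtain $q'\in q+w^{N-\kappa}[e]$ with $\varphi^{(j)}(q')=D^jy$ for $j\le R$. In particular, $w(q')$ is a unit multiple of $w$.

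Let $\zeta$ be a component of $x,v,\dots,v^{(l)}$. Write $d\zeta=\sum_{j<R}a_j\,d\varphi^{(j)}$, so that $\dot\zeta=\sum a_j\varphi^{(j+1)}$ along $\Sigma$. Pulling back by $q'$ gives
$$D(\zeta(q'))=\sum a_j(q')D^{j+1}y=\dot\zeta(q').$$
Hence $\xi_0=\xi(q')$ has the required properties.

*Step 2. The two morphisms.* Given $(\xi,e)$, take $\xi_0$ from Step 1, let $w_0$ be its $w$-component, and set
$$\epsilon=w_0^{-N}\mathcal L_{\xi_0}(\xi-\xi_0).$$
Taylor's formula gives $\mathcal L_{\xi_0}(\xi-\xi_0)\in w^Ne+w^{2N-\kappa}[e]$. So $\epsilon$ is smooth and lies in $[e]$.

Conversely, given $(\xi_0,\epsilon)$ on $\Sigma\times\mathbb T^{n+m}$, set
$$\xi=\xi_0+T_{\xi_0}(w_0^N\epsilon),\qquad e=w^{-N}\big(E(\xi),\ \varphi(\xi)-\varphi(\xi_0)\big).$$
Here $\xi-\xi_0\in w_0^{N-\kappa}[\epsilon]$, and $e\in[\epsilon]$ by Taylor's formula and $\mathcal LT=1$. Since $T\mathcal L=1$, the composition starting from $(\xi,e)$ is the identity.

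*Step 3. The other composition.* Starting from $(\xi_0,\epsilon)$, we obtain a solution $\xi_0'$ with $\varphi(\xi_0')=\varphi(\xi_0)$ and $\delta=\xi_0'-\xi_0\in(w_0^{N-\kappa})$. By Taylor's formula, $\mathcal L\delta$ is quadratic in the derivatives of $\delta$. Applying $T$, and increasing $\kappa_1$ if necessary, we find that $w_0^{\kappa_1}\delta$ lies in the ideal generated by the products $\delta^{(i)}\delta^{(j)}$ with $i+j\le\kappa_1$.

For $r\le\kappa_1$, differentiation puts $w_0^{2\kappa_1}\delta^{(r)}$ in the ideal generated by such products with $i+j\le2\kappa_1$. One factor of each product has order at most $\kappa_1$. For large $N$, the other is divisible by $w_0^{2\kappa_1+1}$. By Nakayama's lemma, the ideal $(\delta,\dots,\delta^{(\kappa_1)})$ is zero. Thus $\xi_0'=\xi_0$, and $\mathcal LT=1$ recovers $\epsilon$. ∎

**Lemma 2.** *Let $G_1,\dots,G_s$ be functions of $\bar w$ that lie in $[w^N]$. There is an admissible stable equivalence between $\Sigma_N$ and the system $\dot x=f+w^Ne_0+\sum G_\alpha e_\alpha$.*

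*Proof.* The latter system has the form
$$\dot x=f+w^Ne_0+\sum_{i=0}^rD^i(w^N)\,a_i,$$
where $a_i\in[e_1,\dots,e_s]$ depends on $x,\bar u,\bar w,\bar e_1,\dots,\bar e_s$. If $r\ge1$, take the new state $x-D^{r-1}(w^N)a_r$. The term in $D^r(w^N)$ cancels, and every new term is a multiple of $D^{r-1}(w^N)$. The control $e_0$ appears only through $w^N\big(I-D^{r-1}(w^N)\,\partial a_r/\partial x\big)e_0$, and a static feedback removes the invertible matrix. This gives the same form with $r-1$ in place of $r$. When $r=0$, absorb $a_0$ into $e_0$. ∎

### 6.3 A stable inverse function theorem

The substitution $w\mapsto w+\dot w^2$ has no inverse of finite order. We show that maps of this kind become invertible after adding variables and terms of arbitrarily high degree.

**Lemma 3.** *Let $(b,y)$ be a coordinate system, and let $g_0,\dots,g_r$ be functions that are not zero divisors. For all large $N$, there is a coordinate system $\big(b,\ y+\sum g_i^Ne_i,\ e'\big)$ in the variables $(b,y,e)$. The order of $y$ in these coordinates is bounded independently of $N$.*

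*Proof.* Consider one function $g=g(b,y)$, of order $\kappa$, and let $N>\kappa$. Put $y'=y+g^Ne$. Since $D^j(g^Ne)\in g^{N-j}[e]$, we have $g(b,y')=\lambda\,g(b,y)$ with $\lambda\in1+[e]$. Put $e'=\lambda^{-N}e$. Then
$$y=y'-g(b,y')^Ne'.$$
The substitution $(y,e)\mapsto(y',-e')$, applied twice, therefore returns $y$. It then returns $e$, because $g$ is not a zero divisor. So it is invertible, and the displayed formula gives the bound on the order.

Apply this to $g_0,\dots,g_r$ in turn. At each step, the order of the next function in the new coordinates is bounded independently of $N$. ∎

Call a tuple $H$ a *stable coordinate over $b$* if, after adjoining new variables, $(b,H)$ can be completed to a coordinate system.

**Lemma 4.** *Let $(b,y)$ be a coordinate system, with $w$ a component of $b$. Let $\nu=\sum_{j\le c}w^{(j)}\nu_j$, where each $\nu_j$ has order at most $c$ in $y$. For every $K\ge4c$ and every $N$, the tuple*
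$$H=y+\nu+\sum_{i\le K}(w^{(i)})^Ne_i$$
*is a stable coordinate over $b$.*

*Proof.* Consider the monomials in $\bar w$ of degree $d\ge1$ and weight at most $2cd$. By (F1), all but finitely many of them are divisible by some $(w^{(i)})^N$ with $i\le K$. List the others as $\gamma_1,\dots,\gamma_r$, by nonincreasing degree, and put $H_l=H+\sum_{i\le l}\gamma_i\epsilon_i$.

Substitute $y+\gamma_l\epsilon_l$ for $y$ in $H_{l-1}$. The result is $H_l$ plus a combination of the products $w^{(j)}D^i\gamma_l$, with $i,j\le c$. The coefficients lie in $[\epsilon_l]$ and depend only on $b$, $y$, $\epsilon_l$ and their derivatives. If $\gamma_l$ has degree $d$, these products have degree $d+1$ and weight at most $2c(d+1)$. They can therefore be removed by translating the $e_i$ and the $\epsilon_i$ with $i<l$.

So $H$ and $H_r$ differ by a change of coordinates that fixes $b$. In $H_r$, another translation of the $e_i$ and $\epsilon_i$ removes $\nu$. What remains is $y$ plus a function of the other coordinates, and it can replace $y$. ∎

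**Proposition 2.** *Let $\xi=(\eta,w)$ be free variables, with $w$ at the zero jet. Let $\Phi=(\Phi_\eta,\Phi_w)$ satisfy $\Phi_\eta-\eta\in J$ and $\Phi_w-w\in J^2$. For every large $K'$ and every $d$, there are new variables $\theta$ and a coordinate system $(\xi',\theta')$ in the variables $(\xi,\theta)$, with $\theta$ and $\theta'$ at the zero jet, such that*
$$\xi'\equiv\Phi(\xi)\pmod{J_{K'}^d},\qquad J_{K'}(w')=J_{K'}(w).$$

*Proof.* By (F2), $[\Phi_w]=J$. For some $c$, we can therefore write
$$\Phi(\xi)-\xi=\sum_{j\le c}C_j(\xi)\,D^j\Phi_w,$$
where the $w$-component $c_j$ of $C_j$ lies in $J_c$. Take a second copy $\xi'$ of $\xi$, at the same jet, and define
$$\Xi=\Big(\eta,\ w+\sum_{i\le4c}(w^{(i)})^Ne_i\Big),\qquad H_1=\xi'-\Xi-\sum_{j\le c}C_j(\xi)\,w'^{(j)},$$
$$H=H_1+\sum_{i\le K'}(w'^{(i)})^{N'}e_i' .$$
We show that $H$ is a stable coordinate both over $\xi'$ and over $\xi$.

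*Over $\xi'$.* By Lemma 3, for large $N$ there is a coordinate system $(\Xi,\tilde e)$ in the variables $(\xi,e)$. In it, the $C_j$ have order at most some $c'\ge c$ that does not depend on $N$. For $K'\ge4c'$ and any $N'$, Lemma 4 applies with $b=(\xi',\tilde e)$, with $y=\xi'-\Xi$, and with $w'$ in the role of $w$.

*Over $\xi$.* Since $c_j\in J_c(w)$, Lemma 4 applies to the $w$-component of $H_1$, with $y=w'-w$. The $\eta$-component can replace $\eta'$. So $H_1$ is a stable coordinate over $\xi$. By Lemma 3, so is $H$ when $N'\ge N$ is large enough.

Note that $K'$ is chosen before $N$, and $N$ before $N'$. Adjoin the same new variables on both sides and restrict to $H\equiv0$. We obtain two coordinate systems $(\xi,\theta)$ and $(\xi',\theta')$ on the same system. Subtracting functions of $\xi$ from $\theta$, and functions of $\xi'$ from $\theta'$, places $\theta$ and $\theta'$ at the zero jet.

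On this system, put $P=\sum c_jD^j$ and $\mathfrak j=J_{K'}(w)+J_{K'}(w')$. Then
$$w'-w=Pw'+\varepsilon,\qquad\varepsilon\in\mathfrak j^N.$$
For $l\le K'$, the function $D^l(Pw')$ is a combination of products $w^{(i)}w'^{(j)}$ with $i+j\le2c+K'\le2K'$. So $D^l(w'-w)\in\mathfrak m\mathfrak j$ when $N\ge K'+2$. Nakayama's lemma gives $\mathfrak j=J_{K'}(w)=J_{K'}(w')$.

Finally, $\delta=w'-\Phi_w$ satisfies $\delta=P\delta+\varepsilon$, and hence
$$\delta=P^l\delta+\sum_{i<l}P^i\varepsilon .$$
The coefficients of $P^l$ lie in $\mathfrak a(l,2cl)$. Take $l=2(d+c)$ and $N\ge d+c+cl$. Then (F1) gives $\delta\in\mathfrak j^{d+c}$. Since $\xi'-\Phi(\xi)\equiv\sum C_j\delta^{(j)}$ modulo $\mathfrak j^N$, the congruence follows. ∎

### 6.4 Proof of Theorem 1

Extend $\nabla$ to $(J/J^2)^n=\bigoplus_j\mathcal O_0^n\,w^{(j)}$ by $\nabla(aw^{(j)})=(\nabla a)w^{(j)}+aw^{(j+1)}$. Every $\phi=\sum a_jw^{(j)}$ has a unique decomposition
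$$\phi=\hat\phi\,w+\nabla\mu,\qquad \hat\phi=\sum_j(-\nabla)^ja_j .\tag{3}$$
For $\phi=f-f_0$ we get $\hat\phi=\beta$. By Leibniz's rule, $\mathcal C$ is the set of all $\widehat{B\nu}$ with $\nu\in(J/J^2)^{m-1}$. The state transformation $x\mapsto x+\mu(x,\bar u,\bar w)$, with $\mu\in J$, changes $f$ into $f+\nabla\mu$ modulo $J^2$.

**(i) ⇒ (ii).** Modulo $J^2$, we have $w'\equiv Qw$ and $w\equiv Q'w'$ for scalar differential operators $Q$ and $Q'$ with $Q'Q=1$. Orders add on any open set where the leading coefficients do not vanish. So $Q$ is multiplication by a unit $\lambda$.

Write $x'=x+\mu$ and $u'=u+\nu$, with $\mu,\nu\in J$. Reduce the equation of $\Sigma'$ modulo $J^2$ and apply (3). We obtain $\beta=\lambda\beta'+\widehat{B\nu}$. Setting the added variables to zero gives $\mathcal R=\mathcal R'$.

**(ii) ⇒ (i).**

*Step 1: agreement to first order.* Two generators of a cyclic module over a local ring differ by a unit. Hence $\beta=\lambda\beta'+\widehat{B\nu}$, with a unit $\lambda(x,\bar u)$ and some $\nu\in J$. By (3), after a state transformation of $\Sigma$ we have
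$$f\equiv f_0+\lambda\beta'w+B\nu\pmod{J^2}.$$
After a state transformation of $\Sigma'$, we have $f'\equiv f_0+\beta'w$ modulo $J^2$.

Fix $N\ge2$ such that Lemma 1 holds for both systems, and work in the free variables $\xi=(x,u,e_0,w)$. Let $\Lambda$ be the invertible substitution $w\mapsto\lambda w$, and let $\Phi_1$ be the substitution $u\mapsto u+\nu$. Put
$$E_1=\dot x-f-w^Ne_0,\qquad E_2=(\dot x-f'-w^Ne_0)\circ\Lambda .$$
Then $E_2\circ\Phi_1-E_1\in J^2$.

*Step 2: the linearization of $E_2$ has a right inverse.* Since $\Lambda$ is invertible, it suffices to treat $\dot x-f'-w^Ne_0$. Its linearization has the form $\big(D-\tilde A,\ -\sum\tilde B_jD^j\big)$. Let $\tilde\nabla$ denote the action of $D-\tilde A$ on vectors. As operators, $(D-\tilde A)\circ a=aD+\tilde\nabla a$ for every vector $a$.

Put $\tilde B=\sum(-\tilde\nabla)^j\tilde B_j$. The identity shows that the right $\mathcal O\langle\xi\rangle[D]$-module generated by the columns of the linearization contains the columns of all $\tilde\nabla^i\tilde B$. By linear controllability, these span $\mathbb R^n$ at the base point. So the module contains the unit vectors, which gives a right inverse $R$.

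*Step 3: agreement to high order.* Use Newton's iteration
$$\Delta_l=E_2\circ\Phi_l-E_1,\qquad \Phi_{l+1}=\Phi_l-R_{\Phi_l}\Delta_l,$$
where the coefficients of $R$ are evaluated at $\Phi_l$. Let $c$ bound the orders of $E_2$ and $R$, and be such that $\Delta_1\in\mathfrak a(2,c)$. By Taylor's formula, $\Delta_{l+1}$ is quadratic in $\Delta_l,\dots,D^{2c}\Delta_l$. Hence
$$\Delta_l\in\mathfrak a\big(2^l,\ 5c\,2^{l-1}-4c\big).$$
Both $\Delta_l$ and $\Phi_{l+1}-\Phi_l$ therefore lie in $\mathfrak a(2^l,3c\,2^l)$.

Put $K=6c$. By (F3), choose $d$ with $J_K^d\subset[w^N]$. By (F1) and (F2), some iterate $\Phi$ satisfies
$$E_2\circ\Phi-E_1\in J_K^{d+1},\qquad J_K(\Phi_w)=J_K(w).\tag{4}$$
It also satisfies the hypotheses of Proposition 2.

*Step 4: exact equivalence.* Take $K'\ge K$ as in Proposition 2. Choose $d'$ with $J_{K'}^{d'}\subset[w^N]$, and put
$$\mathfrak b(w)=J_K(w)^d+J_{K'}(w)^{d'} .$$
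Apply Proposition 2 with an exponent at least $d'+K+c+1$. Then $w'^{(j)}\equiv D^j\Phi_w$ modulo $J_{K'}^{d'}$ for $j\le K$. Together with (4), this gives
$$\mathfrak b(w')=\mathfrak b(w),\qquad E_2(\xi')-E_1(\xi)\in J\,\mathfrak b(w).$$

Let $G(w)$ be the row of monomial generators of $\mathfrak b(w)$, and consider the equation
$$E_1(\xi)=G(w)e+G(w')e'.$$
A translation of $e$ turns it into $E_1(\xi)=G(w)e$. A translation of $e'$ turns it into $E_2(\xi')=G(w')e'$. Both translations preserve the zero jet. These two systems are therefore stably equivalent.

By Lemmas 2 and 1, the first is stably equivalent to $\Sigma$. The substitution $\Lambda$ preserves $\mathfrak b$. So, after undoing $\Lambda$ and exchanging the generators of $\mathfrak b$ by the same translations, the two lemmas show that the second is stably equivalent to $\Sigma'$. Every step preserves $J$ and fixes $x$ and $u$ modulo $J$. This proves (i).

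For the last assertion of the theorem, compare $\Sigma\times\mathbb T^n$ with $NF$. They have the same constrained dynamics and the same residue, and hence both are linearly controllable. ∎

### 6.5 Proof of Theorem 2

Assume $\mathcal R(p)=\mathbb R^n$. Then $\mathcal R=\mathcal O_0^n$, the corank is at most one, and $\Sigma$ is linearly controllable. By Theorem 1, it suffices to find a system $\Sigma'$ with the same $f_0$ that is flat at $p$ and has $\mathcal R'(p)=\mathbb R^n$. Such a system satisfies (A) with $c=0$.

Suppose that $h\in\mathcal O_0$ is such that the functions $h_j=D_0^jh$, for $0\le j<n$, have independent $x$-differentials at $p$. Define $\beta'$ by $\frac{\partial h_j}{\partial x}\beta'=\delta_{j,n-1}$, and let $\Sigma'$ be $\dot x=f_0+\beta'w$. Along $\Sigma'$, we have $h^{(j)}=h_j$ for $j<n$ and $h^{(n)}=D_0^nh+w$. So $(h,u)$ is a flat output at $p$. It remains to choose $h$.

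Suppose first that $p$ is an equilibrium. By Section 4.1, we may prolong $u$ until $f$ does not depend on its derivatives, and then apply a linear static feedback to $u$. At most one mode of $(A(p),B(p))$ is uncontrollable, so we can arrange that $A(p)$ has distinct eigenvalues. A suitable linear function $h(x)$ then has the required property. Since $\Sigma'$ is linearly controllable and $k\le1$, Section 4.1 gives $\mathcal R'(p)=\mathbb R^n$.

Suppose now that $p$ is not an equilibrium. Some coordinate of $\Sigma_0$ has a nonzero time derivative at $p$. By Borel's lemma, there is $\tau\in\mathcal O_0$ whose expansion along the formal trajectory is $t$. Let $x^*(t)$ be a smooth curve with the Taylor series of that trajectory. For a covector $\ell(t)$, put
$$h=\ell(\tau)\big(x-x^*(\tau)\big)+\int_0^\tau\ell(t)\,\dot x^*(t)\,dt .$$
Along the formal trajectory, $\delta h=\ell(t)\,\delta x$.

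Let $M(t)$ be the fundamental matrix of $\delta\dot x=A\,\delta x$, with $M(0)=I$. Given a basis of covectors $\ell_0,\dots,\ell_{n-1}$, choose $\ell$ so that $\ell M$ has Taylor series $\sum_{j<n}\ell_jt^j/j!$. Then $\frac{\partial h_j}{\partial x}(p)=\ell_j$, and $\beta'(p)$ is the last vector of the dual basis. If $k=1$, choose this vector outside $\mathcal C(p)$. Then $\mathcal R'(p)=\mathbb R^n$.

For the stated equivalences, Proposition 1 gives (iii) ⇒ (ii) ⇒ (i). In both listed cases, (i) implies $\mathcal R(p)=\mathbb R^n$, and hence (iii). ∎

### 6.6 Proof of Theorem 3

The rank hypothesis gives linear controllability. If (iii) holds, the system $\dot x=F+gw$, with idle controls $u$, is flat at $p$ by Jakubczyk and Respondek (1980). It has the same residue as $\Sigma$, so Theorem 1 gives (ii). Proposition 1 gives (ii) ⇒ (i).

Assume (i). By Theorem 1, we may suppose that $\Sigma$ is $\dot x=F+gw+w^2e$. Regard $x$, $w$ and $e$ as functions on $\mathbb T^M$, whose variables we call $y$. Let $\omega$ be a nonvanishing one-form on the state space that annihilates $g,\dots,\operatorname{ad}_F^{n-2}g$. We must show that $\omega\wedge d\omega=0$ near $x_0$.

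Write $\omega^{(j)}=L_D^j\omega$ and $Z_K=\{w=\dots=w^{(K)}=0\}$. Every one-form $\vartheta$ on the state space satisfies $L_D\vartheta\equiv L_F\vartheta+\vartheta(g)\,dw$ modulo multiples of $w$. Moreover, $(L_F^j\omega)(g)$ is zero for $j\le n-2$ and nonzero for $j=n-1$. Hence, at points of $Z_{n+K}$,
$$\begin{aligned}\operatorname{span}\{\omega,\dots,\omega^{(n-1)}\}&=\operatorname{span}\{dx\},\\ \operatorname{span}\{\omega,\dots,\omega^{(n+K)}\}&=\operatorname{span}\{dx,dw,\dots,dw^{(K)}\}.\end{aligned}\tag{5}$$

Expand $\omega=\sum_{j\le r}\omega_j\,dy^{(j)}$, and define $K_0=0$ and $K_{l+1}=2K_l+n$. Restrict to a neighborhood on which $(x,w,\dots,w^{(K_{r+1})})$ is a submersion. Then $x$ maps $Z_{K_{r+1}}$ onto a neighborhood of $x_0$. Let $O$ be any nonempty open subset of that neighborhood.

For $0\le l\le r+1$, let $o_l\in\{0,\dots,r\}$ be the largest $j$ such that $\omega_j$ does not vanish identically on $Z_{K_l}\cap x^{-1}(O)$. This sequence is nonincreasing, so $o_l=o_{l+1}$ for some $l$. Put $o=o_l$ and $K=K_l$. Choose $q\in Z_{2K+n}\cap x^{-1}(O)$ with $\omega_o(q)\ne0$, and let $\mathcal Y=\operatorname{span}\{dy,\dots,dy^{(o)}\}$ at $q$.

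Near $q$, the coefficients $\omega_j$ with $j>o$ lie in $J_K$. This has two consequences.

First, $d\omega(q)$ vanishes on the space $\mathcal V$ of vectors annihilated by $\mathcal Y$ and by $dw,\dots,dw^{(K)}$.

Second, the time derivatives of these coefficients up to order $n+K$ vanish at $q$. So, for $j\le n+K$, the form $\omega^{(j)}(q)$ has highest term $\omega_o(q)\,dy^{(o+j)}$. In particular, $\omega(q)\in\mathcal Y$, and $\omega^{(1)},\dots,\omega^{(n+K)}$ are independent modulo $\mathcal Y$. By (5), the $n+K$ forms
$$\omega^{(1)},\dots,\omega^{(n-1)},\ dw,\dots,dw^{(K)}$$
are also independent modulo $\mathcal Y$. Hence $dx$ maps $\mathcal V$ onto $\ker\omega$.

It follows that $d\omega$ vanishes on $\ker\omega$ at $x(q)\in O$. Since $O$ was arbitrary, $\omega\wedge d\omega=0$ near $x_0$ by continuity. This proves (iii). ∎

## References

Asanuma, T. (1999). Non-linearizable algebraic $k^*$-actions on affine spaces. *Invent. Math.*, 138.

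Banecki, J. (2024). Retract rational varieties are uniformly retract rational. arXiv:2411.17892.

Borisevich, A. (2026). Tracking through decoupling singularities: a singularity-robust homotopy-continuation extension of feedback linearization. arXiv:2607.10436.

Charlet, B., Lévine, J., and Marino, R. (1989). On dynamic feedback linearization. *Systems Control Lett.*, 13.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control*, 61.

Fliess, M., Lévine, J., Martin, P., and Rouchon, P. (1999). A Lie–Bäcklund approach to equivalence and flatness of nonlinear systems. *IEEE Trans. Automat. Control*, 44.

Gstöttner, C., Kolar, B., and Schöberl, M. (2024). A triangular normal form for x-flat control-affine two-input systems. arXiv:2403.15592.

Hartl, G., Gstöttner, C., and Schöberl, M. (2025). On triangular forms for x-flat control-affine systems with two inputs. arXiv:2505.15562.

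Hartl, G., Gstöttner, C., and Schöberl, M. (2026). A structurally flat triangular form for three-input systems. arXiv:2604.02510.

Jakubczyk, B. and Respondek, W. (1980). On linearization of control systems. *Bull. Acad. Polon. Sci. Sér. Sci. Math.*, 28.

Kaminski, Y.J., Lévine, J., and Ollivier, F. (2018). Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning. *Systems Control Lett.*, 113. arXiv:1701.00670.

Kaminski, Y.J., Lévine, J., and Ollivier, F. (2020). On singularities of flat affine systems with $n$ states and $n-1$ controls. *Int. J. Robust Nonlinear Control*, 30. arXiv:1902.08280.

Kaminski, Y.J. and Ollivier, F. (2022). Flat singularities of chained systems, illustrated with an aircraft model. Preprint.

Levi, H. (1942). On the structure of differential polynomials and on their theory of ideals. *Trans. Amer. Math. Soc.*, 51.

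Nicolau, F., Gstöttner, C., and Respondek, W. (2023). Normal forms for $x$-flat two-input control-affine systems in dimension five. arXiv preprint.

Rouchon, P. (1994). Necessary condition and genericity of dynamic feedback linearization. *J. Math. Systems Estim. Control*, 4.

Silverman, L.M. and Meadows, H.E. (1967). Controllability and observability in time-variable linear systems. *SIAM J. Control*, 5.

Sluis, W.M. (1993). A necessary condition for dynamic feedback linearization. *Systems Control Lett.*, 21.

Tougeron, J.-C. (1972). *Idéaux de fonctions différentiables*. Springer.
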